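# Sharp Update Counts for Averaged Event-Triggered Nash Equilibrium Seeking in Weakly Damped Duopoly Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many control updates are needed by the average loop of the event-triggered Nash equilibrium seeking scheme of Rodrigues, Oliveira, Krstić and Başar. We consider quadratic duopolies whose cross effects have opposite signs and whose normalized damping $\epsilon$ is small. Each player holds its latest gradient sample, and the sampling times are arbitrary. If the relative sampling error is small, the least number of updates is asymptotically $8/\pi^2$ times that of the best synchronous periodic sampling. If instead only the overshoot is limited, to a factor $M\ge2$ in a natural weighted norm, then $\Theta(1+(\epsilon M)^{-2})$ updates are necessary and sufficient to reach the equilibrium exactly. The leading constant is one when $1\ll M\ll1/\epsilon$. The lower bounds hold even for centralized event generators that know the game. They follow from a quantity that is conserved between asynchronous updates.

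## I. INTRODUCTION

Players who do not know their payoff functions can still learn a Nash equilibrium. In Nash equilibrium seeking (NES), each player perturbs its action, estimates its own gradient from measured payoffs, and follows that estimate [2]. Event-triggered control aims to make such feedback cheaper by refreshing an input only when its error becomes too large [3].

Rodrigues, Oliveira, Krstić and Başar combined these ideas for quadratic duopolies [1] and later for diagonally dominant games with more players [4]. Related designs for a single optimizer appear in [5], [6]. These works give sufficient thresholds, decay rates and inter-event times for particular triggers. They leave open how much a different trigger could save. An exact comparison of this kind is known for a scalar stochastic integrator [7].

The closest lower bounds come from min-max optimization. Simultaneous gradient descent-ascent with constant steps needs a number of iterations quadratic in the condition number, while alternating steps are faster [8], [9]. Schedules with negative steps attain optimal rates, and nonnegative schedules fail on bilinear games [10]. These results do not cover the loop of [1]. There, a player who is not updating keeps moving, the two clocks are independent, and event times depend on the state.

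We give matching bounds for the average loop of [1] in weakly damped duopolies with opposite cross effects. Theorem 1 shows that triggers with small relative error asymptotically save at most $1-8/\pi^2\approx19\%$ of the updates of periodic sampling. This covers every threshold admitted by the Lyapunov condition of [1]. Theorem 2 allows arbitrary event times and finds the trade-off between updates and overshoot. Its construction keeps a player silent while its gradient is large and updates it while its gradient is small.

The energy argument is in the spirit of the Hamiltonian view of zero-sum learning [11] and of the modified energy conserved by alternating steps [12]. Our invariant also involves the held inputs, which makes it valid for arbitrary asynchronous holds. The constructions use the send-on-delta idea [13].

## II. DUOPOLY GAME WITH OPPOSITE CROSS EFFECTS: GENERAL FORMULATION

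### A. Average Closed-Loop System

Player $i\in\{1,2\}$ chooses $\theta_i\in\mathbb R$ and has a quadratic payoff $J_i$. Let $H_{ij}=\partial^2J_i/\partial\theta_i\partial\theta_j$. We assume
$$H_{11}<0,\qquad H_{22}<0,\qquad H_{12}H_{21}<0 .$$
The Nash equilibrium $\theta^*$ is then unique. For $K=\operatorname{diag}(K_1,K_2)$, the matrix $KH$ is Hurwitz exactly when both gains are positive, which we also assume. With $\tilde\theta$ denoting the average estimation error, the average loop of [1] is
$$\dot{\tilde\theta}_i(t)=K_i\,(H\tilde\theta)_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}).\tag{1}$$
All our theorems concern (1).

The sign condition matters. If $H_{12}H_{21}>0$ and $KH$ is Hurwitz with positive gains, its eigenvalues $-\mu_1,-\mu_2$ are real. Two joint holds of lengths $1/\mu_1$ and $1/\mu_2$ then reach $\theta^*$, by the Cayley–Hamilton theorem.

### B. Scaling of Time and Actions

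Put $b=\sqrt{K_1K_2|H_{12}H_{21}|}$, $\epsilon_i=K_i|H_{ii}|/b$, and
$$x_1=\sqrt{K_2|H_{21}|}\,\tilde\theta_1,\qquad x_2=\operatorname{sgn}(H_{12})\sqrt{K_1|H_{12}|}\,\tilde\theta_2 .$$
In the time variable $bt$, again written $t$, system (1) becomes
$$\dot x=u,\qquad u_i(t)=g_i(t_k^i),\qquad g=Ax,\tag{2}$$
where
$$A=\Omega-D,\qquad \Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad D=\operatorname{diag}(\epsilon_1,\epsilon_2).$$
Label the players so that $\epsilon:=\epsilon_1\ge\epsilon_2$, and let $\bar\epsilon=(\epsilon_1+\epsilon_2)/2$. We write $|\cdot|$ for the Euclidean norm, so $|x|$ is a weighted norm of $\tilde\theta$. By linearity we take $|x(0)|=1$.

## III. EVENT SCHEDULES AND THEIR COST

**Definition 1 (Schedule).** A *schedule* is a pair of locally finite sets of update times, one per player, both containing $0$. For $0\le r<1$, let $T_r$ be the first time at which $|x|\le r$. The *cost* $N(r)$ is the number of updates in $[0,T_r]$, where a joint update counts twice. If $T_r$ does not exist, $N(r)=\infty$.

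We place no restriction on how the times are produced. Our lower bounds therefore apply to static, dynamic, randomized and centralized event generators.

**Definition 2 (Classes of Schedules).** A schedule is *synchronous* if its two sets coincide. It is *$\sigma$-accurate* if $|u-g|\le\sigma|g|$ on $[0,T_r]$. It has *overshoot at most $M$* if $|x|\le M$ on $[0,T_r]$.

The trigger of [1] enforces $|u_i-g_i|\le\sigma_i|g_i|$, so it is $\sigma$-accurate with $\sigma=\max_i\sigma_i$. The stability condition in [1] is
$$\sigma<\frac{\lambda_{\min}(\mathcal Q)}{2\|\mathcal PHK\|},\qquad (HK)^T\mathcal P+\mathcal PHK=-\mathcal Q .$$
Let $v$ be a unit eigenvector of $HK$ with eigenvalue $\mu$. Then $v^*\mathcal Qv=2|\operatorname{Re}\mu|\,v^*\mathcal Pv$ and $\|\mathcal PHK\|\ge|\mu|\,v^*\mathcal Pv$. For $\epsilon\le1$, the condition thus forces $\sigma<|\operatorname{Re}\mu|/|\mu|\le\bar\epsilon$.

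*Remark 1.* In these games the componentwise trigger can be Zeno, contrary to the assertion in [1]. The mechanism is familiar from [14]. Take $\sigma<1$, start with $g_1>\epsilon_1g_2>0$, and suppose that updates never accumulate. Neither $g_i$ can reach zero, since the value held just before would be nonzero. Then $\frac{d}{dt}(g_1-\epsilon_1g_2)=(1+\epsilon_1\epsilon_2)u_2>0$, so $g_1$ stays above a positive constant. But $\dot g_2\le-(1-\sigma)g_1$ then drives $g_2$ to zero, a contradiction. An execution that is Zeno before $T_r$ has infinite cost and satisfies our lower bounds trivially.

## IV. CLOSED-LOOP INVARIANTS

### A. Asynchronous Updates

Define
$$W=|x|^2-|u-\Omega x|^2=2u^T\Omega x-|u|^2.\tag{3}$$
We treat a joint update as two consecutive updates.

**Lemma 1.** *$W$ is constant between updates. An update that changes $u_i$ by $\Delta$ changes $W$ by*
$$\Delta^2+2\epsilon_ix_i\Delta\ \ge\ -\epsilon_i^2x_i^2.\tag{4}$$
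*Consequently, for every schedule and every $T\ge0$,*
$$|x(0)|^2-|x(T)|^2\le\sum_{i=1}^2\ \sum_{t^i_k\le T}\epsilon_i^2\,x_i(t_k^i)^2.\tag{5}$$

*Proof:* Between updates, $\dot W=2u^T\Omega u=0$. At an update, $(u-\Omega x)_i$ changes from $-\epsilon_ix_i-\Delta$ to $-\epsilon_ix_i$, which gives (4). Finally, $W(0)=|x(0)|^2-|Dx(0)|^2$ and $W(T)\le|x(T)|^2$. $\square$

### B. Synchronous Updates

Let $\epsilon\le1$ and define
$$V(x)=(Ax)^T\Omega x=|x|^2-(\epsilon_1-\epsilon_2)x_1x_2 .$$
Then $\big|V(x)-|x|^2\big|\le\epsilon|x|^2/2$. A joint update followed by a hold of length $t$ applies the matrix $B=I+tA$ to both $x$ and $g$. This matrix commutes with $A$ and satisfies $B^T\Omega B=(\det B)\Omega$. Hence
$$V(Bx)=\rho(t)V(x),\qquad \rho(t)=1-2\bar\epsilon t+(1+\epsilon_1\epsilon_2)t^2.\tag{6}$$
The minimizer and minimum of $\rho$ are
$$h_*=\frac{\bar\epsilon}{1+\epsilon_1\epsilon_2},\qquad \rho_*=1-\frac{\bar\epsilon^2}{1+\epsilon_1\epsilon_2}.$$

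**Lemma 2.** *Let $\epsilon\le1$.*

1. *Joint updates with period $h_*$ reduce $|x|$ by any fixed factor in $O(\epsilon^{-2})$ updates, with overshoot at most $\sqrt3$.*
2. *For $0<h\le1$, $O(1/h)$ joint updates bring $u=g$ onto any prescribed ray. Meanwhile $|x|\le e^{O(h)}$ and, if $\epsilon\le1/4$, $|x|\ge e^{-O(\epsilon)}$.*

*Proof:* Part 1 follows from (6), since $\rho\le1$ on $[0,h_*]$.

For part 2, use period $h$. We have $(Bg)^T\Omega g=tV(g)\ge t|g|^2/2$ and $|Bg|\le3|g|$. Thus $g$ turns continuously in one direction, by at least $h/6$ per period. Stop with a joint update when it meets the ray. The norm bounds follow from $1-2\epsilon t\le|Bx|^2/|x|^2\le1+4t^2$. $\square$

## V. UPDATE-COUNT ANALYSIS

The first theorem treats relative-error triggers. Its part (a) is the elementary forward Euler computation and serves as the benchmark. The matching rule in part (b) is
$$\text{player } i \text{ updates when } |u_i-g_i|=\tfrac{\pi}{4}\bar\epsilon\,|g|.\tag{7}$$
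This rule uses $\bar\epsilon$ and the norm of the full gradient vector.

**Theorem 1.** *Consider (2). Below, $o(1)$ tends to zero as $\epsilon,r\to0^+$, uniformly in $\epsilon_2$, $x(0)$ and the schedule.*

*(a) Every synchronous schedule has $N(r)\ge(4-o(1))\,\bar\epsilon^{-2}\ln(1/r)$. Period $h_*$ attains the constant $4$.*

*(b) If also $\sigma\to0$, every $\sigma$-accurate schedule has*
$$N(r)\ge\Big(\frac{32}{\pi^2}-o(1)\Big)\,\bar\epsilon^{-2}\ln\frac1r .$$
*Rule (7) attains the constant $32/\pi^2$. For small $\epsilon$ it is $2\epsilon$-accurate, and each player's updates are at least $\bar\epsilon/3$ apart.*

*(c) For fixed $\sigma<1$, every $\sigma$-accurate schedule has $N(r)\ge(2-2\sigma^2-o(1))\,\epsilon^{-2}\ln(1/r)$.*

*Proof:* We treat (a) and (c) first, and then the two directions of (b).

### A. Synchronous Schedules and Fixed Thresholds

After $k$ joint holds, the last possibly incomplete, (6) gives $V\ge\rho_*^kV(x(0))$. Equality holds for complete holds of length $h_*$. Each hold costs two updates, $-\ln\rho_*=(1+o(1))\bar\epsilon^2$, and $V=(1+O(\epsilon))|x|^2$. This proves (a).

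For a $\sigma$-accurate schedule with $\sigma<1$,
$$|u-\Omega x|\le(\sigma+2\epsilon)|x|.\tag{8}$$
This also holds just before an update and between the two halves of a joint update. With $c=1-(\sigma+2\epsilon)^2$, it gives $c|x|^2\le W\le|x|^2$. By (4), each update multiplies $W$ by at least $1-\epsilon^2/c$. Since $W(0)\ge1-\epsilon^2$ and $W(T_r)\le r^2$, part (c) follows.

### B. Lower Bound for Small Errors

We add to $\ln W$ a correction that averages (4) around the circle.

Fix $\gamma>0$. Let $\beta$ be a smooth cutoff with values in $[0,1]$, compactly supported in $(-1,1)$ and equal to one on $[-3/4,3/4]$. The mean of $\sqrt{1-t^2}$ on $[-1,1]$ is $\pi/4$, so we can choose $\beta$ with
$$c_\beta:=\frac{\int\beta(t)\sqrt{1-t^2}\,dt}{\int\beta(t)\,dt}\le\frac\pi4+\gamma .$$
Let $\varphi$ be the compactly supported primitive of $\beta(t)(\sqrt{1-t^2}-c_\beta)$. Wherever $\beta<1$ in $[-1,1]$, we have $\sqrt{1-t^2}<\pi/4$. Hence, on $[-1,1]$,
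$$0\le\sqrt{1-t^2}-\varphi'(t)=(1-\beta)\sqrt{1-t^2}+\beta c_\beta\le\frac\pi4+\gamma .$$
Define
$$\Psi(z)=\bar\epsilon\big[\operatorname{sgn}(z_2)\varphi(z_1)-\operatorname{sgn}(z_1)\varphi(z_2)\big]+\tfrac12(\epsilon_1-\epsilon_2)z_1z_2 .$$
Because $\varphi$ vanishes near $\pm1$, $\Psi$ is smooth on an annulus around the unit circle that depends only on $\gamma$. There, $\Psi$ and its first two derivatives are $O(\epsilon)$. Constants in this part may depend on $\gamma$. On the circle, differentiation gives
$$|\partial_i\Psi(z)-\epsilon_i(\Omega z)_i|\le\bar\epsilon\Big(\frac\pi4+\gamma\Big),\qquad i=1,2.\tag{9}$$

Put $\zeta=\sigma+\epsilon$ and $z=u/\sqrt W$. By (8), $|z|=1+O(\zeta)$ and $x/\sqrt W=-\Omega z+O(\zeta)$. The function
$$\Phi=\ln W+2\Psi(z)$$
is constant between updates and equals $\ln|x|^2+O(\zeta)$.

Consider an update of player $i$, and let $\xi=\Delta/\sqrt W=O(\zeta)$. By (4), $W$ is multiplied by $1+y$, where
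$$y=\xi^2-2\epsilon_i(\Omega z)_i\,\xi+O(\epsilon\zeta|\xi|).$$
In particular $y=O(\zeta|\xi|)$. Therefore $\ln(1+y)\ge y-O(\zeta^2\xi^2)$, and $z$ moves by $\xi$ in coordinate $i$, up to an error $O(\zeta|\xi|)$. It follows that $\Psi$ changes by $\partial_i\Psi(z)\,\xi+O(\epsilon\zeta|\xi|)$. By (9), the change in $\Phi$ is at least
$$(1-O(\zeta))\xi^2-2\bar\epsilon\Big(\frac\pi4+\gamma+O(\zeta)\Big)|\xi|\ \ge\ -\bar\epsilon^2\Big(\frac\pi4+\gamma+O(\zeta)\Big)^2 .$$
By time $T_r$, $\Phi$ has fallen by at least $2\ln(1/r)-O(\zeta)$. Since $\gamma$ is arbitrary, the lower bound follows.

### C. Attainment by Rule (7)

Let $\delta=\pi\bar\epsilon/4$. The rule ensures $|u-g|\le\sqrt2\,\delta|g|\le2\epsilon|g|$. Hence $\dot g=Au=\Omega g+O(\epsilon|g|)$, and $g$ never vanishes. For small $\epsilon$, the ratio $|u_i-g_i|/|g|$ grows at rate at most $2$. Each player therefore waits at least $\delta/2\ge\bar\epsilon/3$ between updates.

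Take a window $(t_0,t_0+2\pi]$ and rescale so that $|x(t_0)|=1$. On this window $x(t)=e^{\Omega(t-t_0)}x(t_0)+O(\epsilon)$ and $u=\Omega x+O(\epsilon)$. Thus
$$\int|\dot g_i|\,dt=4+O(\epsilon),\qquad\int u_i^2\,dt=\pi+O(\epsilon).$$
Each jump has size $\delta(1+O(\epsilon))$ and equals the change in $g_i$ since that player's preceding update. The window therefore contains at most $8/\delta+O(1)$ updates in total.

For the jumps of player $i$, integration by parts gives
$$\sum x_i\Delta=\big[x_iu_i\big]_{t_0}^{t_0+2\pi}-\int u_i^2\,dt=-\pi+O(\epsilon).$$
By (4), the change in $W$ over the window is at most
$$8\delta-4\pi\bar\epsilon+O(\epsilon^2)=-2\pi\bar\epsilon+O(\epsilon^2).$$
Since $W=(1+O(\epsilon^2))|x|^2$, at most $(1+o(1))\ln(1/r)/(\pi\bar\epsilon)$ windows are needed. Each costs at most $(1+o(1))\,32/(\pi\bar\epsilon)$ updates. $\square$

The next theorem removes the constraint on the sampling error. The factor $\ln(1/r)$ then disappears, and the overshoot determines the cost.

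**Theorem 2.** *There is an absolute constant $C$ such that the following holds for (2), for all $0<\epsilon_2\le\epsilon\le1$, all $|x(0)|=1$ and all $M\ge2$.*

*(a) Every schedule with overshoot at most $M$ has*
$$N(r)\ge\frac{1-r^2}{\epsilon^2M^2}.$$

*(b) Some schedule with overshoot at most $M$ reaches $x=u=0$ in finite time, with*
$$N(0)\le C+\frac{1+C\big(M^{-1/2}+\sqrt{\epsilon M}\big)}{\epsilon^2M^2}.\tag{10}$$

*(c) Suppose the players share a clock, the number $M$ and a probing step $h$, and each observes its own average gradient continuously and exactly. If $h$ is below a threshold depending on $KH$, they can achieve (b) with 18 additional updates, without knowing the game and without communicating.*

In particular, the optimal cost of exact convergence is $\Theta(1+(\epsilon M)^{-2})$. It is $(1+o(1))(\epsilon M)^{-2}$ when $M\to\infty$ and $\epsilon M\to0$.

*Proof:* Part (a) is immediate from (5). Parts D–G below construct the schedule in the main regime, H treats the other regimes, and I proves (c).

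Let $\eta$ be smaller than a suitable absolute constant, and let $R$ satisfy
$$R\ge\eta^{-2},\qquad s:=\epsilon R\le\eta^2 .\tag{11}$$
In particular $\epsilon\le\eta^4$. We will reach $x=u=0$ with overshoot at most $(1+O(\eta))R$ and at most $(1+O(\eta))s^{-2}$ updates. All implied constants are absolute. The path of $x$ is polygonal, so it suffices to bound $|x|$ at updates.

### D. One Player's Turn

The change of coordinates $x\mapsto(-x_2,x_1)$ preserves $|x|$, $W$ and the form of (2), while exchanging the players. We apply it after every turn. The active player thus always has the first coordinate, and we write $d$ for its damping.

Call the active player *ready with data $(Q,P)$* if
$$u=(Q,-P),\qquad Q,P>0,\qquad g_1\ge Q .$$
Choose a target $Q'>0$ with $d\max(Q,Q')<P$, and an integer $n\ge1$. Put $L=Q+Q'$, $\delta=L/n$ and $v_k=Q-k\delta$.

In a *turn*, the active player updates when $g_1$ reaches $v_1,\dots,v_n=-Q'$, while the other player holds. These levels are reached in order and in finite time, because $\dot g_1=-P-dv_{k-1}<0$.

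At the $k$th update, write $x=(X_k,\,v_k+dX_k)$. Let $W_k$ be the value of $W$ after that update, and $W_0$ its value before the turn. Equations (3) and (4) give
$$X_k=\frac{W_{k-1}+\delta^2+P^2-v_k^2}{2(P+dv_{k-1})},\qquad W_k=W_{k-1}+\delta^2-2d\delta X_k.\tag{12}$$
After the change of coordinates, $u=(P,-Q')$. The new $g_1$ is $X_n+d'(dX_n-Q')$, where $d'\le1$ is the other player's damping. That player is therefore ready with data $(P,Q')$ whenever $X_n\ge P+Q'$.

**Lemma 3.** *Suppose that, for some $w>0$,*
$$\max(P,Q,Q')\le\eta\sqrt w,\qquad d\max(Q,Q')\le2\eta P,\qquad|W_0-w|\le20\eta w .$$
*Then, for every $n$ and at every update of the turn,*
$$X_k=(1+O(\eta))\frac{w}{2P},\qquad|x|=(1+O(\eta))X_k,\qquad|W_k-W_0|\le5\eta w .$$
*The other player is ready afterwards.*

*Proof:* Suppose the bound on $W_j$ holds for $j<k$. Then (12) gives the estimate of $X_j$ for $j\le k$, with a constant independent of $k$. Hence
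$$|W_k-W_0|\le L^2+2dL\max_{j\le k}X_j\le4\eta^2w+4\eta(1+O(\eta))w\le5\eta w .$$
This closes the induction. The remaining claims follow from $X_k\ge\sqrt w/(3\eta)$. $\square$

For $0<w\le2$, define the target speeds
$$p(w)=\frac{w}{2R},\qquad q(w)=\eta\min\Big\{\sqrt w,\frac ws\Big\}.$$
Both are increasing, and (11) gives
$$q(w)\le\eta\sqrt w,\qquad\epsilon q(w)\le2\eta p(w),\qquad p(w)\le\eta q(w).\tag{13}$$

### E. Entry Phase

Use coordinates in which player 2 is active. Apply Lemma 2 with $h=\eta$ to reach $u=g=(Q,-P)$, where $P=\eta(1+\eta)Q$ and $Q=1+O(\eta)$. Set $w_0=(1+\eta)^2Q^2$, so that $P=q(w_0)$. At this moment,
$$W=(1+O(\epsilon))|g|^2=Q^2+O(\eta^2).$$

Player 2 now makes a turn with $Q'=p(w_0)$ and $n=\lceil\eta^{-2}\rceil$. Here $d\max(Q,Q')\le P/2$. Induction in (12) gives
$$|X_k|=O(1/\eta),\qquad|W_k-W_0|\le L^2/n+O(\epsilon/\eta)=O(\eta^2).$$
It also gives $X_n=(1+O(\eta))/(2\eta)\ge P+Q'$.

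Player 1 is therefore ready with data $(q(w_0),p(w_0))$, and $W$ has the value
$$w_1=(1-2\eta+O(\eta^2))\,w_0=1+O(\eta).$$
This phase uses $O(\eta^{-2})=O(\eta s^{-2})$ updates and keeps $|x|=O(1/\eta)\le R$.

### F. Main Cycles

Cycle $j\ge1$ begins with player 1 ready with data $(q(w_{j-1}),p(w_{j-1}))$ and with
$$W=w_j\in[(1-11\eta)w_{j-1},\,w_{j-1}].\tag{14}$$
Player 1 makes a turn with target $q(w_j)$. Player 2 then makes a turn with target $p(w_j)$. Each turn uses $n=\lceil L/s\rceil$, so $\delta\le s$. Let $w_{j+1}$ be the resulting value of $W$.

Lemma 3 applies to both turns with $w=w_{j-1}$. For the first turn this follows from (13) and (14), and we obtain $X_k=(1+O(\eta))R$. For the second turn,
$$P=q(w_j)\ge q(w)/2,\qquad\max(Q,Q')=p(w)\le2\eta P,\qquad|W_0-w|\le16\eta w,$$
and we obtain $0<X_k=O(\eta R)$. The overshoot bound thus holds throughout the cycle.

Let $L_j=q(w_{j-1})+q(w_j)$. In the first turn $dX_k=(1+O(\eta))s$, so by (12) it lowers $W$ by at least $(1-O(\eta))sL_j$. The second turn has $L\le\eta L_j$ and raises $W$ by at most $\eta sL_j$. Therefore
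$$w_j-w_{j+1}\ge(1-O(\eta))sL_j\ge s\,q(w_j).\tag{15}$$
Lemma 3 also gives $w_j-w_{j+1}\le10\eta w_{j-1}\le11\eta w_j$. The starting conditions therefore hold for cycle $j+1$.

Stop before the first cycle $j$ with $w_{j-1}\le s^2/4$. While $w_j\ge s^2$, inequality (15) gives $\sqrt{w_j}-\sqrt{w_{j+1}}\ge\eta s/2$. Afterwards it gives $w_{j+1}\le(1-\eta)w_j$. The number of cycles is thus $O(1/(\eta s))=O(\eta s^{-2})$. Summing (15), their total number of updates is at most
$$\sum_j\Big(\frac{(1+\eta)L_j}{s}+2\Big)\le\frac{(1+O(\eta))w_1}{s^2}+O(\eta s^{-2})=\frac{1+O(\eta)}{s^2}.$$

### G. Exact Landing

Suppose $u_2=-P<0$, and define $f=Px_1+x_2g_1$. If player 1 updates at a point with $f=0$ and $x_2>0$, then
$$u=(g_1,-P)=-\frac{P}{x_2}\,x .$$
The state moves straight to the origin, where a joint update sets $u=0$. It remains to find such a point.

When the cycles stop, player 1 is ready with data $(Q,P)=(q(w),p(w))$, where $w\le s^2/4$ and $W=(1+O(\eta))w$. Let both players hold. Then $x_2$ and $g_1$ decrease at constant rates, and (3) gives
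$$Qx_2+Px_1=(1+O(\eta))\,w/2 .\tag{16}$$

When $g_1=Q$, substitute $x_2=Q+\epsilon x_1$ into (16) and use (13). This gives $x_1=(1+O(\eta))R$, $x_2=(1+O(\eta))s$ and $f>0$.

Later, $x_2=s/2$. Since $Qs\le\eta w$, equation (16) again gives $x_1=(1+O(\eta))R$. Hence
$$f=(1+O(\eta))\frac w2-(1+O(\eta))\frac{s^2}4<0 .$$
Thus $f$ vanishes between these two times, and three updates finish the construction.

### H. Choice of Parameters

Write the overshoot bound just obtained as $(1+C_1\eta)R$. Fix an absolute $\eta_0$ that is small enough for Parts D–G and satisfies $C_1\eta_0\le1$. Given $M$, put
$$\eta=\max\{\sqrt{2/M},\sqrt{\epsilon M}\}.$$
If $\eta\le\eta_0$, then $R=M/(1+C_1\eta)$ satisfies (11), and (10) follows.

If $\eta>\eta_0$, it suffices to use $O(1+(\epsilon M)^{-2})$ updates. Let $M_0=2/\eta_0^2$ and $\epsilon_0=\eta_0^2/M_0$. There are three cases.

1. *$\epsilon\le\epsilon_0$ and $M>\eta_0^2/\epsilon$.* Use the schedule for overshoot $\eta_0^2/\epsilon$, which costs $O(1)$ updates.

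2. *$\epsilon\le\epsilon_0$ and $M<M_0$.* Reduce $|x|$ below $1/M_0$ by Lemma 2, then use the schedule for overshoot $M_0$. The cost is $O(\epsilon^{-2})$.

3. *$\epsilon>\epsilon_0$.* Use Lemma 2 with $h=1$ to reach $u=g=(Q,-P)$ with $P=\epsilon Q/16>0$. Solving $Ax=g$ gives $x_1\le P$ and $x_2\ge Q/2$, and at this moment $f=V(x)>0$. After a hold of length $2/\epsilon$,
$$x_2\ge3Q/8,\qquad g_1\le-Q,\qquad Px_1\le Q^2/256+Q^2/8,$$
so $f<0$. Landing as in Part G gives $O(1)$ updates and overshoot at most an absolute constant $M_1$. Precede this by a reduction of $|x|$ below $1/M_1$, which costs $O(1)$ updates by Lemma 2.

This proves (b).

### I. Model-Free Implementation

Work in the original units. Put $F=KH$ and $y=F\tilde\theta$, so player $i$ observes $y_i$. The players update jointly at $0,h,\dots,6h$. One player also updates alone at $3.5h$ and $4.5h$, and the other at $5.5h$ and $6.5h$. These are 18 updates. For small $h$, the state stays nonzero and $|x|$ decreases, because $x^Tu=-x^TDx+O(h)$.

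From $y(kh)=(I+hF)^ky(0)$ for $k\le3$, player $i$ obtains the numbers $m_k=(F^ky(0))_i$. They satisfy
$$m_{k+2}=(\operatorname{tr}F)\,m_{k+1}-(\det F)\,m_k,\qquad k=0,1 .$$
The matrix $[m_{k+l}]_{k,l=0}^1$ is the product of an observability matrix and a controllability matrix. Both are invertible, since $F$ has no real eigenvalue when $\epsilon\le1$. Each player therefore learns $\operatorname{tr}F$ and $\det F$.

A solo update with jump $\Delta\ne0$ changes the slope of $y_i$ by $F_{ii}\Delta$, which reveals $F_{ii}$. Suppose both solo jumps of player $i$ vanished. At the joint update preceding the first of them, we would have $(Fy)_i=(F^2y)_i=0$. This forces $y=0$, which is impossible.

Each player thus learns $F_{11}$, $F_{22}$ and $F_{12}F_{21}$, and hence $b,\epsilon_1,\epsilon_2$. It also knows $y_i(0)$ and $F_{ij}y_j(0)=m_1-F_{ii}m_0$, where $j\ne i$. These determine $x(0)$ up to a nonzero factor, and the known probing schedule then determines the line through $x(7h)$.

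By linearity, one schedule from (b) works for every nonzero point of that line. Both players compute the same schedule and start it at time $7h$. $\square$

*Remark 2.* The lower bound tolerates estimation errors. If each sample differs from $g_i$ by at most $\nu$, then $|(u-\Omega x)_i|\le\epsilon M+\nu$ after each update of player $i$. The proof of Lemma 1 then gives
$$N(r)\ge\frac{1-r^2}{(\epsilon M+\nu)^2}.$$
This covers dithered implementations that sample an accurate filtered gradient. It gives no useful bound for the unfiltered demodulated signal, whose instantaneous error is large.

## VI. A ZERO-SUM EXAMPLE

The theorem of [1] involves an overshoot constant, a decay rate and an inter-event time. The following example shows how far these can be improved together when the gains may also be redesigned. Let
$$J_1=-J_2=-\tfrac12\theta_1^2+\lambda\theta_1\theta_2+\tfrac12\theta_2^2,$$
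and measure $\tilde\theta$ in the unweighted Euclidean norm.

**Corollary 1.** *Let $2\le M\le\lambda/2$. Suppose that positive gains and an event generator for (1) guarantee, from every initial condition, $|\tilde\theta(t)|\le Me^{-mt}|\tilde\theta(0)|$ with $m>0$, and a time of at least $\tau>0$ between updates of each player. Then*
$$m\tau\le\frac{2M^2}{\lambda^2}.$$
*Conversely, suitable gains and periodic sampling achieve $m\tau\ge M^2/(34\lambda^2)$.*

*Proof:* By symmetry, assume $c=\sqrt{K_1/K_2}\ge1$. Up to a common factor, $x=(\tilde\theta_1/c,\tilde\theta_2)$, with $\epsilon_1=c/\lambda$ and $\epsilon_2=1/(c\lambda)$. Hence $\epsilon_i|x_i|\le|\tilde\theta|/\lambda$.

Start from $\tilde\theta(0)=(0,1)$ and let $T\to\infty$ in (5), which needs no restriction on $\epsilon$. We obtain
$$\lambda^2\le2M^2\sum_{k\ge0}e^{-2mk\tau}.$$
Thus $1-e^{-2m\tau}\le2M^2/\lambda^2\le1/2$, which gives the upper bound.

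For the converse, take $c=M/2$, so that $\epsilon\le1/4$. Use the period $\tau=h_*/b$, and define $m$ by $e^{-2m\tau}=\rho_*\ge15/16$. By (6) and $|x|\le|\tilde\theta|\le c|x|$,
$$|\tilde\theta(t)|\le c\sqrt{\tfrac97\cdot\tfrac{16}{15}}\;e^{-mt}|\tilde\theta(0)|\le Me^{-mt}|\tilde\theta(0)| .$$
Finally, $2m\tau\ge1-\rho_*=\bar\epsilon^2/(1+\lambda^{-2})\ge M^2/(17\lambda^2)$. $\square$

## VII. CONCLUSIONS

For the average loop of [1] in weakly damped quadratic duopolies with opposite cross effects, event triggering with small relative error improves on synchronous periodic sampling by the asymptotically sharp factor $\pi^2/8$. Arbitrary timing can reach the equilibrium exactly, and with overshoot $M\ge2$ its optimal cost is of order $1+(\epsilon M)^{-2}$. The leading constant is one for $1\ll M\ll1/\epsilon$. Its value for fixed $M$ remains open, as does a model-free realization of the optimal schedule that tolerates measurement noise.
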